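# THE SYMMETRIC EIGENVALUE COMPLEMENTARITY PROBLEM UNDER CHANGES OF ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $m$ sign constraints of a symmetric Generalized Eigenvalue Complementarity Problem (GEiCP), with matrices $(A,B)$ of order $n$, can be oriented in two ways. This paper asks how many of the resulting $2^m$ problems are solvable. Among the principal submatrices of $A$ that contain the unconstrained indices, let $r$ have a positive eigenvalue and let $p_1$ have exactly one. The answer is shown to lie between $r$ and $r+p_1$, for every symmetric $A$. Consequently, on average over the orientations, the maximum of the Rayleigh quotient exceeds the largest eigenvalue of a random principal subproblem by at most the mean spectral gap of these subproblems. When $B$ is the identity and $\|A\|\le1$, a randomized method approximates this maximum with the same average error plus $\varepsilon$, in an expected number of iterations polynomial in $n$ and $1/\varepsilon$. For Wigner matrices with symmetrically distributed subgaussian entries, the maximum has Tracy–Widom fluctuations if $m=o(n^{2/3})$ and normal fluctuations if $m/n^{2/3}\to\infty$.

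2020 *Mathematics Subject Classification.* Primary 90C33, 15A18; Secondary 90C26, 60B20.

## 1. Introduction

Eigenvalue problems with sign constraints arise in the stability analysis of structures with unilateral contact, and in principal component analysis with nonnegative loadings [7, 11]. A unilateral constraint has a side, and reversing it may create or destroy solutions.

Let $A$ and $B$ be real symmetric matrices of order $n$, with $B$ positive definite. Let $J\subseteq\{1,\dots,n\}$ have $m\ge1$ elements and complement $\bar J$. Each *orientation* $\sigma\in\{-1,1\}^J$ defines the problem

$$\text{(GEiCP)}_\sigma:\ \text{Find }\lambda>0,\ x\ne0\text{ such that }\begin{cases}w=(\lambda B-A)x\\ w_{\bar J}=0\\ \sigma_ix_i\ge0,\ \ \sigma_iw_i\ge0,\ \ x_iw_i=0,& i\in J.\end{cases}$$

For $\sigma=(1,\dots,1)$ this is the symmetric (GEiCP) of Queiroz, Júdice and Humes [11]. They prove that it is solvable exactly when $x^TAx>0$ for some feasible $x$, and that this condition is NP-complete. Extending work of Seeger [12], they also recover all solutions from $2^m$ ordinary eigenvalue problems, one for each index set containing $\bar J$.

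There are thus as many orientations as principal subproblems. The aim of this paper is to show that the inertias of the subproblems nearly determine the number of solvable orientations. If $r$ of the submatrices of $A$ have a positive eigenvalue and $p_1$ have exactly one, then

$$r\ \le\ \#\{\sigma:\text{(GEiCP)}_\sigma\text{ is solvable}\}\ \le\ r+p_1 .$$

No genericity or randomness of $A$ is assumed. A shift of $A$ turns this count into a comparison between the largest complementary eigenvalue for a random orientation and the largest ordinary eigenvalue of a random subproblem.

The linear ancestor of the result is the formula of Schläfli and Wendel [16] for the number of orthants met by a generic subspace, which is recovered as an equality case. Counting each basis once over all sign changes is a standard device in the probabilistic analysis of linear programming [1]. The left inequality also follows from a lemma of Pajor [8], and is related to Lawrence's work on the orthants met by a convex set [6]. The main point is the right inequality, whose proof uses Morse theory. Morse counts are familiar from the Euler characteristic approximation for maxima of Gaussian fields [14]. Here they give a bound for every fixed matrix, involving critical points of index 0 and 1 only.

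The closest work on the size of the largest solution is that of Montanari and Richard [7]. For Gaussian matrices and $m=n$ they find its first-order asymptotics, which is $\sqrt{2n}$ for symmetric noise of unit variance, and they reach any fixed relative accuracy by message passing. Bandeira, Kunisky and Wein [2] show that the natural semidefinite relaxation does not certify this value. The present approach gives an algorithm with a guarantee for every matrix, on average over the orientations. It also gives limit laws for the fluctuations without assuming Gaussian entries, provided that their distribution is symmetric and has light tails.

Section 2 contains the notation and a lemma on quadratic programs. The counting theorem and its eigenvalue form are proved in section 3. The algorithm is described in section 4, and random matrices are treated in section 5. Section 6 lists some open questions.

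## 2. Orientations and Quadratic Programs

A set $I$ is called *admissible* if $\bar J\subseteq I\subseteq\{1,\dots,n\}$. The sets $I\cup\{i\}$ and $I\setminus\{i\}$ are written $I+i$ and $I-i$. The identity matrix is $\mathrm{Id}$, norms are euclidean or spectral, and the empty matrix has determinant 1. Let

$$K_\sigma=\{x\mid\sigma_ix_i\ge0,\ i\in J\},\qquad\lambda(x)=\frac{x^TAx}{x^TBx},\qquad\Lambda(\sigma)=\max_{0\ne x\in K_\sigma}\lambda(x).$$

The projection $\Pi_\sigma$ onto $K_\sigma$ replaces each coordinate of the wrong sign by zero. After a change of signs of the variables, propositions 13 and 14 of [11] give the following.

**Lemma 1** (Queiroz, Júdice and Humes). *The (GEiCP)$_\sigma$ is solvable if and only if $\Lambda(\sigma)>0$. In that case $\Lambda(\sigma)$ is its largest complementary eigenvalue.*

Now consider a function $f(z)=\frac12z^TMz-q^Tz+c$ on $K_\sigma$, with $M$ symmetric. In the rest of this section $J$ may be empty. A point $z\in K_\sigma$ is a *Kuhn-Tucker point* if $g=\nabla f(z)$ satisfies $g_{\bar J}=0$, and $\sigma_ig_i\ge0$ and $z_ig_i=0$ for $i\in J$. Its *basis* is $I=\bar J\cup\{i\mid z_i\ne0\}$, and its *index* is the number of negative eigenvalues of $M_{II}$. It is *strict* if $g_i\ne0$ for all $i\notin I$.

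The following theorem of Palais [9] is used. Let $\Psi$ be a smooth function on $\mathbb R^n$ with nondegenerate critical points, such that $\|\nabla\Psi(y)\|\to\infty$ as $\|y\|\to\infty$. If $a<b$ are regular values, then $\{\Psi\le b\}$ is obtained from $\{\Psi\le a\}$, up to homotopy, by attaching one $k$-cell for each critical point of index $k$ with value in $(a,b)$.

**Lemma 2.** *Suppose that $M_{II}$ is nonsingular for every admissible $I$, and that every Kuhn-Tucker point is strict and has $f\ne0$. Let $\nu_k$ be the number of Kuhn-Tucker points of index $k$ with $f>0$. Then $\nu_0-\nu_1\le1$. If $f$ takes a negative value on $K_\sigma$, then $\nu_0-\nu_1\le0$.*

*Proof.* The constraints are removed by means of the forward-backward envelope [10]. Choose $\kappa>0$ such that $P=\kappa\,\mathrm{Id}-M$ is positive definite, and let

$$\Phi(y)=\min_{z\in K_\sigma}\Big\{f(z)+\tfrac12(z-y)^TP(z-y)\Big\}=\tfrac12y^TPy-\tfrac1{2\kappa}\|\Pi_\sigma(q+Py)\|^2+c .$$

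Then $\Phi\le f$ on $K_\sigma$, and the gradient

$$\nabla\Phi(y)=P\big(y-\kappa^{-1}\Pi_\sigma(q+Py)\big)$$

is Lipschitz continuous, say with constant $L$. Since $q+Py=\kappa y-\nabla f(y)$, the critical points of $\Phi$ are exactly the Kuhn-Tucker points of $f$, and $\Phi=f$ at these points. There is at most one for each basis.

Let $y$ be such a point, with basis $I$. By strictness, no coordinate of $q+Py$ in $J$ vanishes. Hence $\Phi$ is quadratic near $y$, with Hessian $H=P-\kappa^{-1}P_{\cdot I}P_{I\cdot}$. Both diagonal blocks of

$$\begin{bmatrix}\kappa\,\mathrm{Id}&P_{I\cdot}\\ P_{\cdot I}&P\end{bmatrix}$$

are positive definite, and their Schur complements are $H$ and $\kappa\,\mathrm{Id}-P_{II}=M_{II}$. Therefore $H$ is nonsingular and has as many negative eigenvalues as $M_{II}$.

The map $h(y)=y-\kappa^{-1}\Pi_\sigma(Py)$ is continuous and positively homogeneous. A zero of $h$ is a Kuhn-Tucker point for $q=0$, so it satisfies $M_{II}y_I=0$ on its basis and must be the origin. Since $\nabla\Phi-Ph$ is bounded, it follows that $\|\nabla\Phi(y)\|\to\infty$ as $\|y\|\to\infty$.

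Let $\Psi$ be the convolution of $\Phi$ with a smooth even probability density supported in the ball of radius $\delta$. Then $\|\nabla\Psi-\nabla\Phi\|\le L\delta$ and $|\Psi-\Phi|\le L\delta^2/2$. For small $\delta$, the difference $\Psi-\Phi$ is constant on a fixed ball around each critical point of $\Phi$. Outside these balls $\|\nabla\Phi\|$ is bounded away from zero. So, for small $\delta$, the functions $\Psi$ and $\Phi$ have the same critical points, with the same indices and the same signs of the critical values.

Apply Palais' theorem with $a=0$ and with $b>0$ above all critical values. Any two points of $\{\Psi\le b\}$ are joined by a segment in some $\{\Psi\le b'\}$, and no cells are attached between $b$ and $b'$. Thus $\{\Psi\le b\}$ is path connected. Let $\beta$ be the number of path components of $\{\Psi\le0\}$. A 0-cell adds one component, a 1-cell removes at most one, and the other cells leave their number unchanged. Hence

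$$\beta+\nu_0-\nu_1\le1 .$$

Finally, if $f(z)<0$ for some $z\in K_\sigma$, then $\Psi(z)<0$ for small $\delta$, and so $\beta\ge1$. □

## 3. The Number of Solvable Orientations

Let $\pi(I)$ be the number of positive eigenvalues of $A_{II}$, and let $p_k$ be the number of admissible sets with $\pi(I)=k$. The next proposition is the main result of the paper. Since $r=2^m-p_0$, its second statement is the one announced in the Introduction.

**Proposition 3.** *Let $A$ be any real symmetric matrix, and fix $j\in J$. Let $a_k$ be the number of admissible sets $I\not\ni j$ such that $\pi(I)=\pi(I+j)=k$. Then the number $U$ of unsolvable orientations satisfies*

$$2(a_0-a_1)\le U\le2a_0 .$$

*In particular, $p_0-p_1\le U\le p_0$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. Subtracting a small positive multiple of $\mathrm{Id}$ from $A$ changes neither the numbers $\pi(I)$ nor the set of solvable orientations. It makes all principal minors and all the numbers $\Lambda(\sigma)$ nonzero. All these properties persist under a further small symmetric perturbation.

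For $i\ne j$ and any set $S$ containing neither index, the minor $\det A_{S+i,S+j}$ is a nonzero polynomial on the symmetric matrices: take $A_{SS}=\mathrm{Id}$, $A_{ij}=A_{ji}=1$ and the other entries zero. These minors may therefore be assumed nonzero as well.

Since $K_{-\sigma}=-K_\sigma$, exactly $U/2$ unsolvable orientations have $\sigma_j=1$. Only orientations with $\sigma_j=1$ are considered from now on. Write $x=(z,x_j)$ and $K_\sigma=K'_\sigma\times\mathbb R_+$, and let

$$M=-A,\qquad f(z)=\tfrac12(z,1)^TM(z,1).$$

The positive multiples of the points $(z,1)$, $z\in K_\sigma'$, are dense in $K_\sigma$. Thus $f$ takes a negative value on $K'_\sigma$ if $\sigma$ is solvable. If $\sigma$ is unsolvable, then $\Lambda(\sigma)<0$, and $f$ is positive and coercive on $K'_\sigma$.

For an admissible $I\not\ni j$, the only possible Kuhn-Tucker point with basis $I$ is the point $z^I$ that equals $-M_{II}^{-1}M_{Ij}$ on $I$ and vanishes elsewhere. This point does not depend on $\sigma$. Cramer's rule and Schur's formula give

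$$z^I_i=\pm\frac{\det M_{I,I-i+j}}{\det M_{II}}\quad(i\in I),\qquad\nabla f(z^I)_i=\pm\frac{\det M_{I+i,I+j}}{\det M_{II}}\quad(i\notin I+j),$$

$$2f(z^I)=M_{jj}-M_{jI}M_{II}^{-1}M_{Ij}=\frac{\det M_{I+j,I+j}}{\det M_{II}} .$$

All these numbers are nonzero. Hence $z^I$ is a Kuhn-Tucker point of $f$ on $K'_\sigma$ for exactly one $\sigma$. It is then strict and has index $\pi(I)$. By the additivity of inertia for Schur complements, $f(z^I)>0$ if and only if $\pi(I+j)=\pi(I)$. In the notation of lemma 2,

$$\sum_\sigma\nu_k(\sigma)=a_k .$$

Let $u(\sigma)$ be 1 if $\sigma$ is unsolvable and 0 otherwise. In the first case $f$ has a global minimizer on $K'_\sigma$, which is a Kuhn-Tucker point of index 0 and positive value. Together with lemma 2, this gives

$$\nu_0(\sigma)-\nu_1(\sigma)\le u(\sigma)\le\nu_0(\sigma).$$

Summation over $\sigma$ yields $a_0-a_1\le U/2\le a_0$.

For the last statement, let $b$ count the admissible $I\not\ni j$ with $\pi(I)=0$ and $\pi(I+j)=1$. By interlacing, $\pi(I+j)-\pi(I)\in\{0,1\}$. Therefore $p_0=2a_0+b$ and $p_1\ge2a_1+b$, and the result follows. □

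Both bounds $2a_0$ and $2(a_0-a_1)$ are attained. In the two examples below, $J=\{1,\dots,n\}$.

First let $V$ be a subspace of dimension $d$ in general position, with $0<d<n$. Let $Q$ be the orthogonal projector onto $V^\perp$, and let $A=\mathrm{Id}-TQ$ with $T$ large. Then $\sigma$ is solvable if and only if $K_\sigma\cap V\ne\{0\}$, and $\pi(I)=\max\{0,d+|I|-n\}$. Hence $a_1=0$, and the number of orthants met by $V$ is

$$2^n-2a_0=2\sum_{i=0}^{d-1}\binom{n-1}{i}.$$

This is the formula of Schläfli and Wendel.

Next let $A=ee^T-k\,\mathrm{Id}$, where $e=(1,\dots,1)^T$ and $n/2\le k\le n-2$. An orientation with $s$ positive signs is solvable if and only if $s>k$ or $n-s>k$. Also, $\pi(I)$ is 1 if $|I|>k$ and 0 otherwise. There are thus $2p_1$ solvable orientations, and $U=p_0-p_1=2(a_0-a_1)$ with $a_1>0$.

**The largest complementary eigenvalue.** Let $\mu_1(I)\ge\mu_2(I)\ge\cdots$ be the eigenvalues of the pair $(A_{II},B_{II})$. Let $\ell$ be the smallest eigenvalue of $(A,B)$, and set $\mu_k(I)=\ell$ for $k>|I|$. In probabilities and expectations, $\sigma$ is a uniformly random orientation and $I$ is a uniformly random admissible set. The *mean gap* is

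$$\gamma=\mathbb E\,[\mu_1(I)-\mu_2(I)].$$

**Proposition 4.** *For every symmetric pair $(A,B)$ with $B$ positive definite, and every real $t$,*

$$\mathbb P(\mu_1(I)>t)\ \le\ \mathbb P(\Lambda(\sigma)>t)\ \le\ 2\,\mathbb P(\mu_1(I)>t)-\mathbb P(\mu_2(I)>t).\tag{1}$$

*Consequently there is a bijection $\sigma\mapsto I_\sigma$ onto the admissible sets such that $\Lambda(\sigma)\ge\mu_1(I_\sigma)$ for all $\sigma$, and*

$$0\le\mathbb E\,\Lambda(\sigma)-\mathbb E\,\mu_1(I)\le\gamma .\tag{2}$$

*Proof.* If $t<\ell$, all the probabilities equal 1. If $t\ge\ell$, apply proposition 3 to $A-tB$. For this matrix, $\sigma$ is solvable if and only if $\Lambda(\sigma)>t$, and $\pi(I)$ is the number of $k$ with $\mu_k(I)>t$. This proves (1). The bijection is obtained by sorting the two lists of $2^m$ numbers, and (2) by integration in $t$. □

In particular, if $\mu_1(I)$ lies in a closed interval with probability at least $1-\delta$, then $\Lambda(\sigma)$ lies in that interval with probability at least $1-2\delta$. Both bounds in (1) can be estimated by sampling ordinary eigenvalue problems, although the computation of a single $\Lambda(\sigma)$ is NP-hard.

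## 4. Computation of a Starting Point

The ascent methods of [11] require a feasible point with positive Rayleigh quotient. In this section the left inequality in (1) is made constructive, and the right inequality is used to compare the point obtained with the global optimum.

It is assumed that $B=\mathrm{Id}$ and $\|A\|\le1$. The method combines standard projected gradient and negative curvature steps. Its input is an orientation $\sigma$, a level $t\in[\ell,1]$ and a tolerance $\varepsilon\in(0,1)$.

**Perturbed Descent Method at Level $t$.**

(0) Draw a standard normal vector $q\in\mathbb R^n$. Let $M=t\,\mathrm{Id}-A$, $f(x)=\frac12x^TMx-q^Tx$ and $\eta=\varepsilon/(12n^{3/2})$. Set $x\leftarrow0$.

(1) If $\|x\|\ge2\|q\|/\varepsilon$, return $x$.

(2) Let $y=\Pi_\sigma(x-\frac12\nabla f(x))$. If $\|y-x\|\ge\eta$, set $x\leftarrow y$ and go to step 1.

(3) Let $F=\bar J\cup\{i\mid|y_i|\ge\eta\}$. If $\mu_1(F)<t+\varepsilon$, stop with failure.

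(4) Let $v$ be a unit eigenvector of $A_{FF}$ for $\mu_1(F)$, extended by zeros, with $v^T\nabla f(y)\le0$. Set $x\leftarrow y+\eta v$ and go to step 1.

The analysis needs a stable version of the fact that a basis belongs to only one orientation. The counting step in its proof is the easy half of Lawrence's observation [6].

**Lemma 5.** *If $T$ is any $n\times n$ matrix, $q$ is standard normal and $\delta>0$, then*

$$\sum_\sigma\mathbb P\big(\operatorname{dist}(q,TK_\sigma)\le\delta\big)\le(1+\delta)^m .$$

*Proof.* A convex set $C$ meets at most as many cones $K_\sigma$ as subspaces $V_S=\{u\mid u_S=0\}$, $S\subseteq J$. This is clear for $J=\emptyset$. Otherwise fix $i\in J$. If $C$ meets the cones of both extensions of an orientation $\sigma'$ of $J-i$, then $C\cap\{u_i=0\}$ meets $K_{\sigma'}$. The claim follows from the induction hypothesis, applied to $C$ and to $C\cap\{u_i=0\}$.

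Take $C=\{u\mid\|Tu-q\|\le\delta\}$. It meets $V_S$ if and only if $q$ is within distance $\delta$ of $TV_S$. This subspace has codimension at least $|S|$, so the event has probability at most $\delta^{|S|}$. Summation over $S$ completes the proof. □

Let the method be run at each of the levels $\ell,\ell+\varepsilon,\ell+2\varepsilon,\dots$ not exceeding 1. Let $\hat x$ be the returned vector with the largest Rayleigh quotient, or any nonzero vector of $K_\sigma$ if all runs fail.

**Proposition 6.** *Let $A$ be symmetric with $\|A\|\le1$, and let $B=\mathrm{Id}$. For each $\sigma$, the vector $\hat x\in K_\sigma$ is obtained in an expected number $O(n^4\varepsilon^{-6})$ of iterations, each with at most one ordinary eigenvalue computation. For a uniformly random $\sigma$ and every real $s$,*

$$\mathbb E\,[\Lambda(\sigma)-\lambda(\hat x)]\le\gamma+5\varepsilon,\qquad\mathbb P(\lambda(\hat x)>s)\ge\tfrac12\,\mathbb P(\Lambda(\sigma)>s+3\varepsilon)-\varepsilon .$$

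*Proof.* Consider one level $t$. Since $\|M\|\le2$, the projection inequality gives $f(y)\le f(x)-\|y-x\|^2$ in step 2. Step 4 preserves feasibility, since $|y_i|\ge\eta$ on $F\cap J$, and it gives $f(y+\eta v)\le f(y)-\varepsilon\eta^2/2$. So every completed iteration decreases $f$ by at least $\varepsilon\eta^2/2$.

While the test in step 1 is not satisfied, $f(x)\ge-6\|q\|^2/\varepsilon^2$. Since $\mathbb E\|q\|^2=n$, the expected number of iterations is $O(n^4\varepsilon^{-5})$ at each of the $O(1/\varepsilon)$ levels.

A returned vector satisfies $f(x)\le0$. Hence $x^TMx\le2q^Tx\le\varepsilon\|x\|^2$, that is, $\lambda(x)\ge t-\varepsilon$.

Suppose instead that the run fails. By the definition of $y$, the vector $w=\nabla f(x)+2(y-x)$ satisfies $w_F=0$ and $\sigma_iw_i\ge0$ for $i\in J$. Let $y'$ agree with $y$ on $F$ and vanish elsewhere, and let $u=y'+w\in K_\sigma$. Let $T_F$ be the matrix whose $i$-th column is that of $M$ for $i\in F$, and that of $-\mathrm{Id}$ otherwise. Then

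$$\|T_Fu-q\|=\|M(y'-x)-2(y-x)\|\le2(\sqrt n+1)\eta+2\eta\le\frac{\varepsilon}{2n}.$$

Thus failure implies that $q$ is within $\varepsilon/(2n)$ of $T_FK_\sigma$ for some admissible $F$ with $\mu_1(F)<t+\varepsilon$. By lemma 5, its probability is at most

$$\Big(1+\frac{\varepsilon}{2n}\Big)^m\,\mathbb P(\mu_1(I)<t+\varepsilon)\le\mathbb P(\mu_1(I)<t+\varepsilon)+\varepsilon .$$

If $\ell\le s<1-3\varepsilon$, one of the levels lies in $(s+\varepsilon,s+2\varepsilon]$. Therefore

$$\mathbb P(\lambda(\hat x)>s)\ge\mathbb P(\mu_1(I)>s+3\varepsilon)-\varepsilon,$$

and this inequality is trivial for the other values of $s$. With (1) it gives the second assertion. Integration over $s\in[\ell,1]$ gives $\mathbb E\,\lambda(\hat x)\ge\mathbb E\,\mu_1(I)-5\varepsilon$, and the first assertion follows from (2). □

## 5. Random Test Matrices

The experiments in [11] use random matrices with $B=\mathrm{Id}$ and the standard orientation. Let $\Lambda$ denote the optimal value in this setting. Suppose that $DAD$ has the same law as $A$ for every diagonal matrix $D$ of signs. Then each $\Lambda(\sigma)$ has the law of $\Lambda$. Averaging over $A$ shows that (1) holds for $\Lambda$ itself, with $I$ independent of $A$.

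By a *Wigner matrix* is meant here a symmetric matrix with independent entries on and above the diagonal. The off-diagonal entries have a fixed law of variance 1, and the diagonal entries have a fixed law of positive variance. Both laws are subgaussian and symmetric about zero. Centered uniform entries and random signs are examples.

Three known facts about such a matrix $W$ of order $k$ are used.

(a) If $\mu_1\ge\mu_2$ are its two largest eigenvalues, then $k^{1/6}(\mu_i-2\sqrt k)$ converges in law for $i=1,2$. For $i=1$ the limit is the Tracy–Widom law $TW_1$ [13].

(b) $\mathbb E\|W\|^4=O(k^2)$ [15, section 4.4].

(c) A unit eigenvector $v$ for $\mu_1$ satisfies $\max_i\mathbb E\,v_i^8=O(k^{-4})$ [5, theorem 1.2].

**Proposition 7.** *Let $A$ be a Wigner matrix of order $n$ as above, let $B=\mathrm{Id}$, and let $d=n-m/2$. As $n\to\infty$, the following limits hold in law.*

(1) *If $m/n^{2/3}\to\infty$, then $2\sqrt{d/m}\,(\Lambda-2\sqrt d)\to\mathcal N(0,1)$. In particular, $\Lambda-\sqrt{2n}\to\mathcal N(0,\frac12)$ when $m=n$.*

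(2) *If $m=o(n^{2/3})$, then $n^{1/6}(\Lambda-2\sqrt d)\to TW_1$.*

*Proof.* The size $|I|$ is a shifted binomial variable with mean $d\ge n/2$ and variance $m/4$. Given $I$, the matrix $A_{II}$ is a Wigner matrix of order $|I|$. By (a),

$$\mu_i(I)-2\sqrt d=\frac{2(|I|-d)}{\sqrt{|I|}+\sqrt d}+n^{-1/6}\xi_i,\qquad i=1,2,\tag{3}$$

where $\xi_1$ and $\xi_2$ are bounded in probability.

In the first case $n^{-1/6}=o(\sqrt{m/d})$. By (3) and the central limit theorem, $2\sqrt{d/m}\,(\mu_i(I)-2\sqrt d)\to\mathcal N(0,1)$ for both $i=1$ and $i=2$. The two bounds in inequality (1) then have the same limit, and the assertion follows.

In the second case $|I|/n\to1$, and the first term on the right of (3) is $o(n^{-1/6})$ in probability. Thus $n^{1/6}(\mu_1(I)-2\sqrt d)\to TW_1$. It remains to show that $\Lambda(\sigma)-\mu_1(I)=o(n^{-1/6})$ in probability, where $A$, $\sigma$ and $I$ are independent.

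Let $v$ be a unit eigenvector of $A_{II}$ for $\mu_1(I)$, and let $v'$ be obtained from $v$ by setting a coordinate $i\in I\cap J$ to zero. Then

$$v'^T(\mu_1(I)\,\mathrm{Id}-A_{II})v'=(\mu_1(I)-A_{ii})v_i^2\le2\|A\|v_i^2 .$$

If $v_i^2\le\frac12$, this implies

$$0\le\mu_1(I)-\mu_1(I-i)\le4\|A\|v_i^2,$$

and the same bound is trivial if $v_i^2>\frac12$. By (b), (c) and the Cauchy-Schwarz inequality, the mean square of this difference is $O(1/n)$, uniformly in $I$ and $i$.

Let $\bar\mu$ be the average of $\mu_1(I)$ over $I$, for fixed $A$. The Efron–Stein inequality [4, theorem 3.1] gives

$$\mathbb E(\mu_1(I)-\bar\mu)^2\le\frac14\sum_{i\in J}\mathbb E\big(\mu_1(I+i)-\mu_1(I-i)\big)^2=O(m/n)=o(n^{-1/3}).$$

Proposition 4, applied to each fixed $A$, yields

$$\mathbb P(|\Lambda(\sigma)-\bar\mu|>\delta)\le2\,\mathbb P(|\mu_1(I)-\bar\mu|\ge\delta)$$

for every $\delta>0$. Hence both $\mu_1(I)$ and $\Lambda(\sigma)$ are within $o(n^{-1/6})$ of $\bar\mu$ in probability. □

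The same argument gives the null distribution in nonnegative principal component analysis.

**Proposition 8.** *Let $X$ be an $N\times n$ matrix with independent entries of a fixed symmetric law, with variance 1 and all moments finite. If $n\to\infty$ and $n/N\to\alpha\in(0,\infty)$, then, in law,*

$$\max_{x\ge0,\ \|x\|=1}\|Xx\|-\sqrt N-\sqrt{n/2}\ \to\ \mathcal N(0,\tfrac18).$$

*Proof.* Take $A=X^TX$ and $m=n$, so that the maximum is $\sqrt\Lambda$. By eigenvalue rigidity [3, theorem 2.10], the two largest singular values of the matrix formed by $k$ given columns of $X$ equal $\sqrt N+\sqrt k+o(1)$ in probability, uniformly for $n/4\le k\le n$. Moreover $\sqrt{|I|}-\sqrt{n/2}\to\mathcal N(0,\frac18)$. Hence $\sqrt{\mu_i(I)}-\sqrt N-\sqrt{n/2}$ has this limit for both $i=1$ and $i=2$, and inequality (1) gives the result. □

## 6. Conclusions and Future Work

The number of orientations for which a symmetric (GEiCP) is solvable has been bounded on both sides by the inertias of principal submatrices. The bounds hold for every matrix and differ by a factor of at most two. They show that a random sign constraint lowers the largest eigenvalue essentially as much as deleting the variable with probability one half, with a total mean error of at most the mean gap. Nothing is asserted about a prescribed orientation of a prescribed matrix, for which the problem remains NP-hard.

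Several questions are left open. The second example of section 3 attains the upper bound in (1) at the levels considered there, but it is not known whether the term $\gamma$ in proposition 6 can be removed by a better algorithm. The method of section 4 has not been tested numerically, and its iteration bound has not been optimized. Proposition 7 does not identify the limit law when $m$ is of order $n^{2/3}$, and its proof does not cover entries with an asymmetric distribution.
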